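# Thresholding Bandits When the Threshold Comes Last

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholding bandit algorithms spend their budget on the arms near the threshold. We ask how to explore when the threshold is announced only after the budget $T$ is spent, and just its distribution is known beforehand. We give an anytime algorithm without tuning parameters. For every threshold distribution, every instance and every $\epsilon\in(0,1]$, its error probability is at most $1+\epsilon$ times the guarantee of an oracle that knows the means and allocates $c\epsilon T$ pulls. The constant $c$ is universal, and no logarithmic factor is lost. For bounded rewards the oracle may also know the variances. We prove accompanying lower bounds and evaluate the guarantee for a uniformly distributed threshold. In contrast, if the threshold is announced midway, matching the oracle costs a factor $\sqrt K$ in budget for $K$ arms, up to a logarithm.

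## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly pulls one of $K$ arms and observes an independent reward. Arm $i$ has an unknown mean $r_i$. In the thresholding bandit problem (TBP) the learner has $T$ pulls, after which it must report
$$S_\tau=\{i: r_i\ge\tau\}.$$
Algorithms such as APT [Locatelli et al., 2016] and AugUCB [Anonymous] choose each pull by comparing estimated means with $\tau$.

We reverse the order of events. The learner knows a distribution $\pi$ on $\mathbb R$ and makes its $T$ pulls. A threshold $\tau\sim\pi$ is then drawn independently and announced, and the learner returns a set $\hat S_\tau$. The expected loss is
$$\mathbb E[\mathcal L(T)]=\int\mathbb P(\hat S_\tau\ne S_\tau)\,\pi(d\tau).$$
A point mass $\pi$ gives the usual TBP.

For other $\pi$ the learner must decide which thresholds to prepare for. One arm may matter to many thresholds, while a threshold is answered correctly only if all arms are. Effort spent on an arm is therefore wasted if its neighbours remain unresolved. Which thresholds should be given up depends on the unknown means.

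## 2 Motivation

1. *Channel Allocation:* The AugUCB paper motivates the TBP by the search for good mobile channels, and notes that the required quality varies with the customer's subscription. An operator that probes channels before the next customer arrives knows how common each subscription is, but not which one it will serve.
2. *Product Selection:* The break-even quality of a product may depend on prices that are fixed only after testing ends.
3. *Shared Screening:* One measurement campaign may serve many later users, each with a different cutoff.

## 3 Contribution

Let $R(N)$ be the best error guarantee obtainable by distributing $N$ pulls with knowledge of the instance (Section 7.1).

1. Our algorithm satisfies $\mathbb E[\mathcal L(T)]\le(1+\epsilon)R(c\epsilon T)$ for all $\epsilon\in(0,1]$ at once (Theorem 1).
2. The benchmark is tight up to constants for well-separated subscription levels (Theorem 3). If answers must be certified, a variant of the algorithm is optimal up to constants for every $\pi$ and every Gaussian instance (Theorem 4).
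3. The budget factor $1/\epsilon$ is necessary, up to logarithms of $1/\epsilon$ (Theorem 5).
4. If the learner has one budget before the announcement and another after it, the necessary budget factor is $\sqrt K$, up to a logarithm (Theorem 6).
5. For uniform $\pi$, a clustering formula gives $R$ up to constants (Theorem 7). Even this flat distribution lets adaptive sampling beat every fixed design by a factor polynomial in $K$.

## 4 Related Works and Previous Results

The TBP is a case of combinatorial pure exploration [Chen et al., 2014]. Two lines of fixed budget work are closest to ours.

1. *Probability of any mistake:* For 1-sub-Gaussian arms, APT has error at most $K^2(1+\log T)^2e^{-T/(64H_1)}$, where $H_1=\sum_i(r_i-\tau)^{-2}$ [Locatelli et al., 2016]. AugUCB adds variance estimates and arm elimination. Zhong et al. [2017] give a parameter-free algorithm whose complexity depends on the variances.
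2. *Number of mistakes:* Tao et al. [2019] compare their algorithm with the allocation that minimizes a Hoeffding bound. Our benchmark extends theirs. Ouhamma et al. [2021] treat weighted counts and other losses through index rules inspired by the Frank–Wolfe method.

In all these works each arm is compared with one known threshold. Jiang et al. [2025] use several thresholds, one per objective, which are also known in advance. Cheshire et al. [2020] show that uniform sampling, which ignores the threshold, is minimax optimal for simple regret. Exploring before the task is specified is the theme of reward-free reinforcement learning [Jin et al., 2020]. We know of no earlier instance-dependent guarantee for a threshold announced after sampling.

An oracle allocation cannot be matched in all identification problems: the loss can be a factor $K$ in budget [Degenne, 2023]. The general reduction from fixed confidence to fixed budget of Balagopalan et al. [2026] loses logarithmic factors.

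Our sampling rule borrows from primal-dual algorithms for prize-collecting problems, in which clients pay for shared resources until they reach a spending cap [Goemans and Williamson, 1995; Charikar et al., 2001]. Here the clients are thresholds, and their needs are observed only through noise.

## 5 Notation Used and Assumptions

Write $\Delta_i(\tau)=|r_i-\tau|$, and let $\sigma_i^2$ be the variance of arm $i$. For $x,v\ge0$ put $h(x,v)=x^2/(v+x)$, with $h(0,0)=0$. This function increases in $x$, decreases in $v$ and is at most $x$. We consider two models.

- **(G)** The arms are 1-sub-Gaussian, and $d_i(\tau)=\Delta_i(\tau)^2/2$.
- **(B)** Rewards lie in $[0,1]$, the variances are unknown, and $d_i(\tau)=h(\Delta_i(\tau),\sigma_i^2)/2$.

By Bernstein's inequality, an average of $n$ i.i.d. variables in $[0,1]$ with variance at most $v$ deviates from its mean by $x$ or more in a given direction with probability at most $e^{-nh(x,v)/2}$. So in model (B), and by the Chernoff bound in model (G), an average of $n$ rewards of arm $i$ falls on the wrong side of $\tau$ with probability at most $e^{-nd_i(\tau)}$.

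A *Gaussian instance* has Gaussian rewards of variance one, and belongs to model (G). Let $T_i$ count the pulls of arm $i$. For two such instances, the laws of the observations satisfy [Kaufmann et al., 2016]
$$\mathrm{KL}(\mathbb P_r,\mathbb P_{r'})=\tfrac12\sum_i\mathbb E_r[T_i](r_i-r_i')^2. \tag{1}$$
We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

## 6 The Shared Cost Algorithm

Each arm is sampled in disjoint batches of sizes $2,4,8,\dots$. A batch $b$ has size $n_b$, mean $m_b$ and empirical variance $\hat V_b$ (with denominator $n_b$). Its *doubt* about a threshold is
$$p_b(\tau)=\begin{cases}\exp\big(-n_b(m_b-\tau)^2/4\big)&\text{in model (G)},\\[2pt] \exp\big(-n_b\,h(|m_b-\tau|,\hat V_b)/16\big)&\text{in model (B)}.\end{cases}$$
The latest completed batch of an arm is its *current* batch.

**Algorithm 1: Shared Cost**

**Input:** the distribution $\pi$.

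**Initialization:** Draw the first batch of each arm. Set $U:=0$ and $w(\tau):=0$ for all $\tau$.

**Repeat until interrupted:**

1. For each arm $i$, with current batch $b$, compute the index
$$u_i=\inf\Big\{u\ge0:\int p_b\,(u-w)_+\,d\pi\ge n_b\Big\}.$$
2. Select an arm $i$ of smallest index, and let $b$ be its current batch.
3. If $u_i\ge U$, set $U:=u_i$ and *record* the current batches of all arms, replacing the previous record. If $U=\infty$, stop sampling.
4. *Retire* $b$: set $v_b:=p_b\,(u_i-w)_+$ and then $w:=w+v_b$.
5. Draw the next batch of arm $i$, of size $2n_b$.

**Output:** When $\tau$ is announced, return the arms whose recorded batch has $m_b\ge\tau$.

The value $w(\tau)$ is what threshold $\tau$ has paid so far, per unit of probability. The index of an arm is the lowest spending cap at which the thresholds in doubt about it can together raise $n_b$. A threshold surrounded by difficult arms soon reaches the cap, and then stops attracting pulls until the cap rises. Thus the algorithm sets aside thresholds, whereas AugUCB sets aside arms.

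## 7 Main Results

### 7.1 Problem Complexity

Define
$$R(N)=\min_{t_i\ge0,\ \sum_it_i\le N}\ \int\min\Big\{1,\ 2\sum_{i=1}^Ke^{-t_id_i(\tau)}\Big\}\,\pi(d\tau). \tag{2}$$
The integrand is the usual two-sided concentration bound for $t_i$ pulls of each arm $i$, summed over arms and truncated at one. The minimizing allocation may depend on all means and, in model (B), on all variances. Because of the truncation, the objective is in general neither convex nor a sum over arms.

For a measurable set $\Theta$ of thresholds, define
$$H(\Theta)=\sum_{i=1}^K\sup_{\tau\in\Theta}\frac1{d_i(\tau)},\qquad Q(x)=\inf\{\pi(\Theta^c):H(\Theta)\le x\},$$
with $H(\emptyset)=0$. In model (G), $H(\{\tau\})=2H_1$. The quantity $Q(x)$ is the probability that must be given up to bring the complexity down to $x$.

### 7.2 Theorem 1: Matching the Oracle

**Theorem 1.** *Let $c_0=384$ in model (G) and $c_0=12288$ in model (B). For every $\pi$, every instance, every $T\ge4K$ and every $\epsilon\in(0,1]$, Algorithm 1 satisfies*
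$$\mathbb E[\mathcal L(T)]\le(1+\epsilon)\,R(\epsilon T/c_0).$$

For the analysis, generate all batches of size at most $T$ in advance. They are independent, and the algorithm reveals some of them. The first lemma is deterministic and holds for any doubt functions with values in $[0,1]$.

**Lemma A.** *Let $T\ge4K$. Label each batch small or large, so that $\sum_{b\ \mathrm{small}}n_b\le T/8$. Suppose that sets $E_b$ and numbers $Y_b\ge1$ satisfy $\mathbf 1_{E_b}\le Y_bp_b$. Let $E$ be the union of the sets $E_b$ over the batches on record at time $T$. Then*
$$\pi(E)\le Z\Big(1+\frac8T\sum_{b\ \mathrm{small}}Y_bn_b\Big),\qquad Z=\int\min\Big\{1,\sum_{b\ \mathrm{large}}(p_b+\mathbf 1_{E_b})\Big\}d\pi .$$

*Proof.* Let $U$ denote its final value. If $U=\infty$, every recorded $p_b$ vanishes $\pi$-almost everywhere, so $\pi(E)=0$. Assume $U<\infty$.

Step 4 never raises $w$ above $\max\{w,u_i\}$. Hence the retired batches satisfy
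$$\int v_b\,d\pi=n_b,\qquad v_b\le Up_b,\qquad \sum_{b\ \mathrm{retired}}v_b\le U. \tag{3}$$

*The cap is high.* Every pull after the first $2K$ belongs to a batch of size $2n_b$ that was started when some $b$ was retired. The retired batches therefore have total size at least $(T-2K)/2\ge T/4$. The large ones among them have total size at least $T/8$. By (3),
$$\frac T8\le\int\sum_{b\ \mathrm{large,\ retired}}v_b\,d\pi\le UZ. \tag{4}$$

*A high cap leaves few errors.* Let $w'\le U$ be the function $w$ at the moment of the last record. All indices were then at least $U$, so each recorded batch satisfies
$$\int p_b\,(U-w')\,d\pi\le n_b. \tag{5}$$
Pointwise,
$$\mathbf 1_E\le\frac{w'}U+\Big(1-\frac{w'}U\Big)\sum_{b\ \mathrm{recorded}}\mathbf 1_{E_b}.$$
Expand $w'$ as the sum of $v_b$ over the batches retired before that moment. None of these is recorded. Write the right side as $X+X'$, collecting the terms of large batches in $X$ and those of small batches in $X'$.

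By (3), $X\le\sum_{b\ \mathrm{large}}(p_b+\mathbf 1_{E_b})$. By (3), (5) and $\mathbf 1_{E_b}\le Y_bp_b$, each small batch contributes at most $Y_bn_b/U$ to $\int X'd\pi$. Since $\mathbf 1_E\le\min\{1,X\}+X'$, we obtain
$$\pi(E)\le Z+\frac1U\sum_{b\ \mathrm{small}}Y_bn_b .$$
Now use $1/U\le8Z/T$ from (4). ∎

The second lemma contains the statistics. Its part for model (B) is an empirical Bernstein argument in the spirit of [Audibert et al., 2009].

**Lemma B.** *Let $(y,\kappa)=(3/2,4)$ in model (G) and $(y,\kappa)=(4,48)$ in model (B). For a batch $b$ of arm $i$, let*
$$E_b=\{\tau:\mathbf 1\{m_b\ge\tau\}\ne\mathbf 1\{r_i\ge\tau\}\}.$$
*There is a variable $Y_b\ge1$, determined by the rewards of $b$, such that $\mathbb EY_b\le y$ and, for all $\tau$,*
$$\mathbf 1_{E_b}(\tau)\le Y_b\,p_b(\tau),\qquad p_b(\tau)\le Y_b\,e^{-n_bd_i(\tau)/\kappa}. \tag{6}$$

*Proof.* Drop the subscripts and put $\xi=|m-r|$. Every $\tau\in E_b$ satisfies $|m-\tau|\le\xi$.

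*Model (G).* Take $Y=e^{n\xi^2/4}$. With $g$ an independent standard Gaussian,
$$\mathbb EY=\mathbb Ee^{g\sqrt{n/2}\,(m-r)}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
The first part of (6) is immediate. The second follows from $(m-\tau)^2\ge\Delta^2/2-\xi^2$.

*Model (B).* Let $x_1,\dots,x_n$ be the rewards, and put
$$\eta=\Big|\frac1n\sum_s(x_s-r)^2-\sigma^2\Big|,\qquad \zeta=\max\{h(\xi,\sigma^2),h(\eta,\sigma^2)\},\qquad Y=e^{n\zeta/4}.$$
The variables $(x_s-r)^2$ lie in $[0,1]$ and have variance at most $\sigma^2$. Bernstein's inequality gives $\mathbb P(n\zeta>z)\le4e^{-z/2}$, so
$$\mathbb EY\le\int_0^\infty\min\{1,4a^{-2}\}\,da=4.$$
Both $\xi$ and $\eta$ are at most $\zeta+\sigma\sqrt\zeta\le\sigma^2/4+2\zeta$. As $\xi\le1$,
$$|\hat V-\sigma^2|\le\eta+\xi^2\le\sigma^2/2+4\zeta. \tag{7}$$

We claim that $h(\xi,\hat V)\le4\zeta$, which gives the first part of (6). This is clear if $\xi\le4\zeta$. Otherwise (7) yields
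$$\xi^2\le\zeta(\sigma^2+\xi)\le\zeta(2\hat V+8\zeta+\xi)\le3\zeta(\hat V+\xi).$$

For the second part, put $h_0=h(\Delta,\sigma^2)$. It suffices to show $h(|m-\tau|,\hat V)\ge h_0/6-\zeta$. This is trivial if $\Delta=0$ or $\zeta>h_0/4$. Otherwise
$$h(\xi,\sigma^2)\le h_0/4\le h(\Delta/2,\sigma^2),$$
so $\xi\le\Delta/2$ and $|m-\tau|\ge\Delta/2$. Also $4\zeta\le h_0\le\Delta$, so (7) gives $\hat V+\Delta/2\le\frac32(\sigma^2+\Delta)$. Hence $h(|m-\tau|,\hat V)\ge h(\Delta/2,\hat V)\ge h_0/6$. ∎

*Proof of Theorem 1.* Note that $c_0=64y\kappa$. Let $(t_i)$ attain $R(\epsilon T/c_0)$. Call a batch of arm $i$ large if $n_b\ge4\kappa t_i$. This labelling is deterministic. Since batch sizes double,
$$\sum_{b\ \mathrm{small}}n_b\le8\kappa\sum_it_i\le\frac{\epsilon T}{8y}.$$

Apply Lemma A with the sets and variables of Lemma B. Then $E$ is exactly the set of thresholds answered wrongly. The variable $Z$ depends only on large batches, so it is independent of the $Y_b$ of small batches. Therefore
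$$\mathbb E[\mathcal L(T)]\le(1+\epsilon)\,\mathbb EZ .$$

It remains to compare the expected integrand of $Z$ with the integrand of (2). Fix $\tau$ and put $a_i=e^{-t_id_i(\tau)}$. If $2\sum_ia_i\ge1$, there is nothing to prove. Otherwise every $a_i<1/2$. By (6) and Section 5, a batch of arm $i$ satisfies
$$\mathbb E[p_b(\tau)+\mathbf 1_{E_b}(\tau)]\le5e^{-n_bd_i(\tau)/\kappa}.$$
Summing over the large batches of arm $i$ gives at most
$$5\sum_{j\ge0}a_i^{4\cdot2^j}\le10a_i^4\le2a_i.$$
Summing over arms and integrating proves $\mathbb EZ\le R(\epsilon T/c_0)$. ∎

### 7.3 Corollary 2: Special Cases

**Corollary 2.** *Let $T\ge4K$ and $\epsilon\in(0,1]$.*

*(a) For every nonempty $\Theta$ with $H(\Theta)<\infty$,*
$$\mathbb E[\mathcal L(T)]\le(1+\epsilon)\Big(\pi(\Theta^c)+2K\exp\Big(-\frac{\epsilon T}{c_0H(\Theta)}\Big)\Big).$$

*(b) For a known threshold $\tau$ and known weights $\omega_i>0$, a version of Algorithm 1 satisfies*
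$$\sum_i\omega_i\,\mathbb P(\text{arm $i$ is misclassified})\le4\min_{t_i\ge0,\ \sum_it_i\le T/c_0}\ \sum_i\omega_ie^{-t_id_i(\tau)}.$$

*Proof.* For (a), take $t_i$ proportional to $\sup_{\tau\in\Theta}1/d_i(\tau)$ in (2).

For (b), let $\pi$ be a distribution on requests, where a request names some arms and a threshold for each. On a request that does not name arm $i$, set $p_b=\mathbf 1_{E_b}=0$ for its batches and omit it from the sum in (2). The proof of Theorem 1 is unchanged. Now let the request name the single arm $i$ with probability proportional to $\omega_i$, and take $\epsilon=1$. ∎

In (a), the algorithm competes with every choice of thresholds to give up, without being told $\Theta$. For a point mass the prefactor is at most $4K$, independent of $T$, although our constant in the exponent is worse than that of APT. In model (B), part (b) gives a guarantee for the number of mistakes that adapts to unknown variances.

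### 7.4 Theorem 3: Separated Levels

The next bound extends the sign-flipping arguments of [Locatelli et al., 2016] and [Tao et al., 2019].

**Theorem 3.** *Let $\pi$ be supported on finitely many levels at mutual distance at least $s$. Attach each arm $i$ to a level $\tau(i)$ and fix a gap $0<\Delta_i\le s/2$. For any learner, even one told these data, one of the $2^K$ Gaussian instances $r_i=\tau(i)\pm\Delta_i$ has*
$$\mathbb E[\mathcal L(T)]\ge\frac1{128}\Big(R(16T)-2Ke^{-Ts^2/K}\Big).$$

*Proof.* Draw the signs uniformly and put $t_i=\mathbb ET_i$. The likelihood factorizes over arms, so the signs remain independent given the observations.

Let $\Lambda_i$ be the log-likelihood ratio of the true sign of arm $i$ against the other sign. Then $\mathbb E\Lambda_i=2t_i\Delta_i^2$ by (1), and $\mathbb Ee^{-\Lambda_i}=1$. The less likely sign has posterior probability $q_i$, where
$$1/q_i=1+e^{|\Lambda_i|}\le e^{\Lambda_i}(1+e^{-\Lambda_i})^2 .$$
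Jensen's inequality gives $\mathbb E\log(1/q_i)\le2t_i\Delta_i^2+2\log2$. By Markov's inequality, $q_i\ge a_i:=e^{-4t_i\Delta_i^2}/16$ with probability at least $1/2$.

Fix a level, and let sums and products run over its arms. The weighted fraction $\theta=\sum a_i\mathbf 1\{q_i\ge a_i\}/\sum a_i$ has mean at least $1/2$. The error probability at this level is at least
$$\mathbb E\Big[1-\prod(1-q_i)\Big]\ge\tfrac12\mathbb E\min\Big\{1,\sum q_i\Big\}\ge\tfrac12\,\mathbb E[\theta]\min\Big\{1,\sum a_i\Big\}\ge\tfrac1{128}\min\Big\{1,2\sum e^{-4t_i\Delta_i^2}\Big\}.$$

Compare this with the allocation $8t_i+8T/K$ in (2), whose total is at most $16T$. Under every sign pattern, arms attached to other levels are at distance at least $s/2$, and add at most $2Ke^{-Ts^2/K}$ to the integrand. Integrating over $\pi$ and choosing the worst sign pattern finishes the proof. ∎

### 7.5 Theorem 4: Certified Answers

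Suppose that the learner may abstain after seeing $\tau$. Call it *$\delta$-sound* if, for every Gaussian instance and every $\tau$, it returns a wrong set with probability at most $\delta$. Let $F$ be the probability that it abstains or errs when $\tau\sim\pi$.

**Theorem 4.** *Let $\delta<1/4$, $T\ge4K$ and $L=\log(2K\log_2(T)/\delta)$. For every $\pi$ and every Gaussian instance:*

*(a) every $\delta$-sound learner has $F\ge\frac12Q\big(2T/\log\frac1{4\delta}\big)$;*

*(b) a $\delta$-sound variant of Algorithm 1 has $F\le\delta+2Q\big(T/(64L)\big)$.*

For $\delta\le1/(8K\log_2T)$ we have $L\le3\log\frac1{4\delta}$, so the two arguments of $Q$ differ by at most a universal factor.

*Proof.* (a) Let $\Theta$ contain the thresholds answered correctly with probability at least $1/2$. Then $F\ge\pi(\Theta^c)/2$. Fix $\tau\in\Theta$ and move $r_i$ just across $\tau$. The formerly correct answer now has probability at most $\delta$. Identity (1) and data processing give, in the limit,
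$$\mathbb E[T_i]\,d_i(\tau)\ge\tfrac12\log\tfrac1{4\delta}.$$
Divide by $d_i(\tau)$, take the supremum over $\Theta$ and sum over arms. This gives $H(\Theta)\le2T/\log\frac1{4\delta}$.

(b) Run Algorithm 1 with $p_b=\mathbf 1_{E_b}$, where now
$$E_b=\{\tau:|m_b-\tau|\le\sqrt{2L/n_b}\}.$$
Abstain if $\tau$ lies in a recorded $E_b$. There are at most $K\log_2T$ batches, so with probability at least $1-\delta$ every $E_b$ contains the mean of its arm. On this event no answer is wrong.

Take any $\Theta$ with $H(\Theta)\le T/(64L)$. Call a batch of arm $i$ large if $n_b>4L\sup_{\tau\in\Theta}1/d_i(\tau)$. The small batches have total size at most $8LH(\Theta)\le T/8$. On the event above, no large $E_b$ meets $\Theta$, so $Z\le\pi(\Theta^c)$. Lemma A with $Y_b=1$ bounds the probability of abstention by $2\pi(\Theta^c)$. ∎

### 7.6 Theorem 5: The Dependence on ε

**Theorem 5.** *Let $J\ge2$ be an integer, $k=\lceil\log_2(8J)\rceil$, $K=Jk$ and $N>0$. There is a $\pi$ such that every learner with $T\le JN/(64k\log(16k))$ has, on some Gaussian instance,*
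$$\mathbb E[\mathcal L(T)]>\Big(1+\frac1{4J}\Big)R(N).$$

In particular, no constant budget factor can remove the multiplier $1+\epsilon$ from Theorem 1.

*Proof.* Let $\pi$ be uniform on $J$ levels, and attach $k$ arms to each. Choose a level $j$ and all signs uniformly at random. The arms of level $j$ have gap $\Delta$, where $\Delta^2=4k\log(16k)/N$. All other arms have a gap $\gamma\in(0,\Delta)$, which will tend to zero.

The oracle spreads $N/2$ pulls over all arms and $N/2$ over the arms of level $j$. At level $j$, its own arms contribute at most $2ke^{-N\Delta^2/(4k)}=1/8$ to the integrand of (2). If the levels are far enough apart, the other arms contribute at most $1/8$. Thus $R(N)\le1-3/(4J)$.

As $\gamma\to0$, the law of the observations converges in total variation to one that does not depend on the signs outside level $j$. Each other level is therefore answered correctly with probability at most $2^{-k}+o(1)$.

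For level $j$, compare with the law under which every arm sits exactly on its level. Under that law, let $t_j$ be the expected number of pulls of the arms of level $j$. By (1) and Pinsker's inequality, level $j$ is answered correctly with probability at most $2^{-k}+\sqrt{t_j\Delta^2/4}+o(1)$. The square root has average over $j$ at most $\sqrt{T\Delta^2/(4J)}\le1/8$.

The overall success probability is at most $2^{-k}+1/(8J)+o(1)\le1/(4J)+o(1)$. For small $\gamma$, some instance has error above $1-1/(2J)$, which exceeds $(1+\frac1{4J})(1-\frac3{4J})$. ∎

### 7.7 Theorem 6: A Threshold Announced Midway

Give the oracle $N$ pulls before the announcement and $N'$ pulls after it. Its guarantee is
$$R(N,N')=\min_{\sum_it_i\le N}\int\min_{\sum_it_i'\le N'}\min\Big\{1,\,2\sum_ie^{-(t_i+t_i')d_i(\tau)}\Big\}\pi(d\tau),$$
where all allocations are nonnegative. The learner receives budgets $\rho N$ and $\rho N'$. If either stage is absent, Theorem 1 shows that a constant $\rho$ suffices. This fails when both are present.

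**Theorem 6.** *(a) For $\rho=c_0\lceil1+\sqrt K\rceil$ and integers $N,N'\ge K$, some learner has error at most $2R(N,N')$ on every instance.*

*(b) Let $1\le\rho\le\sqrt K/(64\log K)$, $N'>0$ and $N=64\rho N'\log K$. There is a $\pi$ such that every learner has error at least $(K/40)R(N,N')$ on some Gaussian instance.*

*Proof.* (a) Suppose $N\ge\sqrt KN'$. Since every $t_i'\le N'$,
$$R(N,N')\ge R(N+KN')\ge R\big((1+\sqrt K)N\big).$$
Run Algorithm 1 before the announcement and apply Theorem 1 with $\epsilon=1$.

Otherwise $N+N'\le(1+\sqrt K)N'$. Run Algorithm 1 after the announcement, with a point mass at $\tau$. By Theorem 1, its error at $\tau$ is at most twice the guarantee of any allocation of $N+N'$ pulls.

(b) Let $\pi$ be uniform on $K$ levels $\tau_1,\dots,\tau_K$. Put $\Delta^2=4\log(K)/N'$ and $\gamma^2=1/(16\rho N')$, so $\gamma\le\Delta$. The reference instance has $r_i=\tau_i+\Delta$ for all $i$. The instances $(j,\pm)$ differ from it only in that $r_j=\tau_j\pm\gamma$.

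On $(j,\pm)$ the oracle spreads $N/2$ pulls evenly and gives $N/2$ to arm $j$. After the announcement it gives $N'$ pulls to the arm of the announced level. That arm contributes at most $2/K$ to the integrand at level $j$, and at most $2/K^2$ at any other level. If the levels are far enough apart, the remaining arms contribute at most $1/K^2$. Hence $R(N,N')\le5/K^2$.

Choose an arm $j$ that, on the reference instance, receives at most $\rho N/K$ expected pulls in the first stage. By (1), the first-stage divergence from the reference instance to either $(j,\pm)$ is at most
$$2\Delta^2\rho N/K=512\rho^2\log^2(K)/K\le1/8.$$
The first-stage laws under $(j,+)$ and $(j,-)$ are therefore within total variation distance $1/2$. Given any first-stage history, the second stage has divergence at most $2\gamma^2\rho N'=1/8$, and adds at most $1/4$ to this distance.

On one of the two instances, level $\tau_j$ is thus answered wrongly with probability at least $1/8$. The error there is at least $1/(8K)$. ∎

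### 7.8 Theorem 7: A Uniform Threshold

Put $\phi(k)=k\log(2k)$. For a group $C$ of arms, let $\operatorname{diam}C$ be the distance between its extreme means. Define
$$\Psi(N)=\min\Big\{1,\ \min_{\mathcal P}\Big[\sum_{C\in\mathcal P}\operatorname{diam}C+\frac1{\sqrt N}\Big(\sum_{C\in\mathcal P}\phi(|C|)^{1/3}\Big)^{3/2}\Big]\Big\},$$
where $\mathcal P$ ranges over the partitions of the arms.

**Theorem 7.** *In model (G), let $\pi$ be uniform on $[0,1]$ and let all means lie in $[0,1]$. Then $\frac12\Psi(N)\le R(N)\le6\Psi(N)$. Consequently, Algorithm 1 has error at most $236\,\Psi(T)$ for $T\ge4K$.*

*Proof.* By Hölder's inequality,
$$\min_{\sum_CN_C\le N}\ \sum_C\sqrt{\phi(|C|)/N_C}=\frac1{\sqrt N}\Big(\sum_C\phi(|C|)^{1/3}\Big)^{3/2}, \tag{8}$$
and the minimum is attained at $N_C\propto\phi(|C|)^{1/3}$.

*Upper bound.* Give $t=N_C/k$ pulls to each arm of a group $C$ of size $k$. The group contributes at most
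$$\operatorname{diam}C+2\int_0^\infty\min\{1,2ke^{-tx^2/2}\}\,dx\le\operatorname{diam}C+\frac{2(\sqrt{2\log(2k)}+1.26)}{\sqrt t}.$$
The last term is at most $6\sqrt{\phi(k)/N_C}$. Sum over groups and use (8).

*Lower bound.* Fix an allocation and put $f(\tau)=2\sum_ie^{-t_id_i(\tau)}$. The set $\{\tau\in[0,1]:f(\tau)\ge1\}$ contains every mean. If it is all of $[0,1]$, the integral in (2) equals one.

Otherwise, group the arms by the connected component that contains their mean. Consider a group $C$ with $k$ arms and $N_C$ pulls, whose component has length $\ell_C\ge\operatorname{diam}C$. At one endpoint of the component $f=1$. By convexity,
$$1\ge2\sum_{i\in C}e^{-t_i\ell_C^2/2}\ge2k\,e^{-N_C\ell_C^2/(2k)},$$
so $\ell_C\ge\sqrt{\phi(k)/N_C}$. The integral is at least $\sum_C\ell_C$, which is at least $\Psi(N)/2$ by (8).

The last claim follows from Theorem 1 with $\epsilon=1$ and $\Psi(T/384)\le\sqrt{384}\,\Psi(T)$. ∎

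In this allocation, each member of a group of $k$ arms receives a number of pulls proportional to $k^{-2/3}(\log2k)^{1/3}$. The most heavily sampled arms are therefore the isolated ones.

## 8 Worked Example

We report no simulations, and instead analyze a family shaped like the AugUCB testbeds, in which most arms share one mean. Let $\pi$ be uniform on $[0,1]$ and let $J=\lceil\phi(K)^{1/3}\rceil$. Take $K\ge2J$ and $T\ge KJ^2$. Consider the Gaussian instances in which some $K-J$ arms have mean zero and the other $J$ means lie in $[0,1]$.

Apply Theorem 7 with one large group and $J$ singletons. On every such instance, Algorithm 1 has error $O(\sqrt{K\log(K)/T})$.

Now fix the pull counts in advance, and allow any output rule. At least $K/2\ge J$ arms receive at most $2T/K$ pulls each. Choose $J$ of them, and give the $j$-th the mean $j/J$ or $j/J-\sqrt{K/T}$ by a fair coin. If $\tau$ falls between these two values, a correct answer reveals the coin. Any test of the coin errs with probability at least $\mathbb P(g>1/\sqrt2)>1/5$, where $g$ is a standard Gaussian. The $J$ intervals have disjoint interiors, so some instance has error at least $\frac J5\sqrt{K/T}$.

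On this family, the worst-case error of every fixed design is therefore larger than that of Algorithm 1 by a factor of order at least $K^{1/3}(\log K)^{-1/6}$.

## 9 Conclusion and Future Work

When the threshold comes last, one anytime algorithm matches the instance-aware allocation up to universal constants, whatever the distribution of the threshold. The same is impossible when the threshold comes midway.

Our constants are large, and we have not optimized them. For a general $\pi$ we prove instance-wise optimality only for certified answers. A learner that may guess could pool arms that appear tied, and its best possible error remains open. The logarithmic gaps in Theorems 5 and 6 also remain open.
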